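# Optimal Mean-Square Accuracy of Linear Multi-Stage Distributed Average Tracking under Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage algorithms for distributed average tracking reduce the *mean* of the tracking error geometrically in the number of stages, even when packets are dropped. This paper determines how far the *mean-square* error can be reduced. It optimizes over all linear time-invariant protocols with identical, diffusively coupled agents that have $n$ states each and forget their initial conditions at rate $1-\alpha$. The drops are i.i.d. in time and symmetric in expectation, and a total outage has positive probability.

For constant references, two different laws appear. If the drops can unbalance the network, as one-way drops do, the optimal mean-square error on each fixed network is $\sigma^2/T+O(T^{-5/4})$, where $T=n(2-\alpha)/\alpha$ and $\sigma$ is explicit. If each link instead works in both directions or in neither, independently and with success probability $q$, the optimal worst-case root-mean-square error over weighted graphs with nonzero Laplacian spectrum in $[\lambda,1]$ is $(1+\Theta(q\sqrt\lambda/\alpha))^{-n}$, up to factors independent of $n$ and $\alpha$. Explicit cascades attain both laws. For random-walk references with input delay, the mean-square error of every protocol in the class grows linearly in time, and the same laws give the smallest growth rate.

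## I. Introduction

In distributed average tracking (DAT), each agent of a network estimates the average of all the agents' reference signals by exchanging messages with its neighbors. A useful algorithm should be accurate, recover quickly from a wrong initialization, and store few variables. This paper determines how these three requirements constrain one another for linear, diffusively coupled protocols over packet-dropping links.

On a fixed graph, proportional-integral estimators are both exact for constant references and robust to initialization [2]–[4]. On random graphs, time averages of such estimators were studied in [5]. Franceschelli and Gasparri [6] introduced a cascade of leaky consensus filters whose error decreases geometrically with the number of stages, and Sebastián *et al.* [7] accelerated its stages. Chen *et al.* [1] combined this cascade with Kalman filters and predictors to handle reference noise, input delay and packet drops. They asked whether the stationary error can be made arbitrarily small, and pointed to a trade-off among the number of stages, the error and the convergence time.

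Although [1] describes its conclusion as a mean-square one, its theorem bounds the expectation of the error. That quantity sees the drops only through the expected graph. It cannot distinguish reciprocal from one-way failures, and a common drop rate can be removed from it by rescaling a gain. Mean-square errors caused by one-way losses have been analyzed for particular static averaging algorithms [8]–[10]. Lower bounds are known for the convergence time of single-state algorithms [11] and for open systems [12]. These results do not give the best mean-square accuracy available with prescribed memory and recovery rate.

This paper finds that accuracy. Consider identical, linear time-invariant, diffusively coupled agents with $n$ states and forgetting factor $\rho=1-\alpha$, under the drop model of Assumption 1. For a constant reference vector $r$, Theorem 1 shows that the optimal mean-square error on any fixed network is

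$$
\frac{\mathbb E(\mathbf 1^{\mathrm T}L_0\bar L^\dagger r)^2}{N\,T}+O(T^{-5/4}),\qquad T=n\,\frac{1+\rho}{1-\rho},
$$

where $L_0$ is the random Laplacian and $\bar L$ is its mean. Thus geometric improvement in $n$ is impossible as soon as the drops can unbalance the network. The optimum is attained by a cascade whose output combines all its stages. The cascade of [1], which outputs its last stage, cannot do better than order $n^{-1/2}$ in this case.

For balanced drops the optimal error is geometric in $n$ (Theorem 2). For independent reciprocal drops with success probability $q$, Theorem 3 finds the worst-case factor gained per state over weighted graphs with spectral gap $\lambda$. It is $1+\Theta(q\sqrt\lambda/\alpha)$, whereas the cascade of [1] gains at most $1+2q\lambda/\alpha$. Theorem 4 transfers these results to noisy references and input delay.

Several tools are borrowed: rational orthonormal bases [18], Chebyshev extrapolation, which underlies square-root rates on reliable networks [16], and mean-square small-gain analysis [19]. Acceleration of randomized gossip through effective resistances is known [15], and the constant in Theorem 1 has the form familiar from Polyak–Juditsky averaging [17]. The two main new steps are an identity that fixes the total sensitivity of any protocol to its past drops, and a staggered cascade that prevents drop noise from accumulating at a resonance. Protocols that keep separate variables for each neighbor, such as [13], [14], lie outside the class and can be exact.

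Section II collects preliminaries and Section III states the problem. Section IV gives the algorithms, and Section V proves the upper and lower bounds. Section VI works out an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|X\|_{\rm ms}=(\mathbb E\|X\|^2)^{1/2}$. For a positive semidefinite matrix $M$, let $\|x\|_M^2=x^{\mathrm T}Mx$, and let $M^\dagger$ be the pseudoinverse. The unit vectors are $e_i$. For $r\in\mathbb R^N$, put $\bar r=\mathbf 1^{\mathrm T}r/N$ and $Qr=r-\bar r\mathbf 1$. The norm $\|\cdot\|_2$ is the $\ell^2$ norm of a sequence or of the impulse response of a stable filter. Throughout,

$$
n\ge1,\qquad 0<\alpha<1,\qquad \rho=1-\alpha,\qquad T=n(1+\rho)/\alpha .
$$

### B. Graph Theory

Graphs are connected and undirected, with $N\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$. For an edge $e=\{i,j\}$, let $d_e=e_i-e_j$. The Laplacian is $L=\sum_e a_ed_ed_e^{\mathrm T}$. Since $a_ed_ed_e^{\mathrm T}\preceq L$, one has

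$$
a_e\,d_e^{\mathrm T}L^\dagger d_e\le1. \tag{1}
$$

Let $\mathcal G_\lambda$ be the set of weighted graphs, of any size, whose nonzero Laplacian eigenvalues lie in $[\lambda,1]$.

### C. Rational Sequences

**Lemma 1.** *Let $(g_t)_{t\ge0}$ be real, with $\sum_t g_t\zeta^t=P(\zeta)/\prod_{j=1}^n(1-z_j\zeta)$, where $\deg P<n$ and $|z_j|\le\rho$. Then*

$$
\Big(\sum_tg_t\Big)^2\le T\sum_tg_t^2, \tag{2}
$$

*and, for $0<R<1$,*

$$
\Big(\sum_tg_t\Big)^2\le\frac1{1-R^2}\Big(R+\frac{1-R^2}{R\alpha}\Big)^{2n}\sum_tR^{2t}g_t^2. \tag{3}
$$

*Proof.* For $0<R\le1$, put

$$
U_j(\zeta)=\frac{\zeta-R\bar z_j}{1-Rz_j\zeta},\qquad 
E_j(\zeta)=\frac{\sqrt{1-R^2|z_j|^2}}{1-Rz_j\zeta}\prod_{l<j}U_l(\zeta).
$$

The $E_j$ are the Takenaka–Malmquist functions. They are orthonormal on the unit circle and span the fractions with denominator $\prod_j(1-Rz_j\zeta)$ and numerator of degree below $n$ [18]. Expand $\sum_tR^tg_t\zeta^t$ in this basis and evaluate at $1/R$. Cauchy–Schwarz gives

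$$
\Big(\sum_tg_t\Big)^2\le\sum_j|E_j(1/R)|^2\sum_tR^{2t}g_t^2 .
$$

For $R=1$, one has $|E_j(1)|^2=(1-|z_j|^2)/|1-z_j|^2\le(1+\rho)/\alpha$, which proves (2). For $R<1$, the sum telescopes:

$$
(R^{-2}-1)\sum_j|E_j(1/R)|^2=\prod_j|U_j(1/R)|^2-1 .
$$

Finally, $|U_j(1/R)|=\big|R+\frac{1-R^2}{R(1-z_j)}\big|\le R+\frac{1-R^2}{R\alpha}$, which proves (3). ∎

## III. Problem Description

Let $\theta_{ij}(k)\in\{0,1\}$ indicate that agent $i$ receives the packet of agent $j$ at time $k$. Define the random Laplacian by

$$
(L_kx)_i=\sum_j\theta_{ij}(k)a_{ij}(x_i-x_j).
$$

**Assumption 1.** The arrays $[\theta_{ij}(k)]$ are i.i.d. in $k$. On every edge, $\mathbb E\theta_{ij}=\mathbb E\theta_{ji}>0$. The probability $p_0=\mathbb P(L_k=0)$ is positive.

The drops within one time slot may be correlated. A *network* is a graph together with such a drop law. The matrix $\bar L=\mathbb EL_k$ is the Laplacian of a connected undirected graph.

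The drops are called *balanced* if $\mathbf 1^{\mathrm T}L_k=0$ almost surely. They are *independent reciprocal* if $\theta_{ij}=\theta_{ji}$ and different edges are independent, as in [1]. They are *independent one-way* if all ordered pairs are independent.

A *protocol of order $n$* has states $x_i\in\mathbb R^n$ and the form

$$
\begin{aligned}
x_i(k+1)&=Ax_i(k)+br_i(k)+\sum_j\theta_{ij}(k)a_{ij}\big[B(x_i(k)-x_j(k))+b'(r_i(k)-r_j(k))\big],\\
y_i(k)&=cx_i(k)+dr_i(k).
\end{aligned}\tag{4}
$$

The real coefficients $A,B,b,b',c,d$ are common to all agents and otherwise arbitrary. The class contains proportional-integral estimators. It also contains the cascade of [1], [6],

$$
x^j(k+1)=(\rho I-\epsilon L_k)x^j(k)+\alpha x^{j-1}(k),\qquad x^0=r,\quad y=x^n. \tag{5}
$$

**Definition 1.** A protocol is *$\rho$-admissible* on a network if:

1. for $r=0$ and every initial state, $\limsup_k\|y(k)\|_{\rm ms}^{1/k}\le\rho$;
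2. for $r=\mathbf 1$ and zero initial state, $y(k)\to\mathbf 1$.

Only the output must forget the initial state, so hidden states may be unbounded. For a constant reference $r$, define

$$
J(r)=\lim_{k\to\infty}\mathbb E\|y(k)-\bar r\mathbf 1\|^2 .
$$

Lemma 2 shows that the limit exists. It is a positive semidefinite quadratic form in $r$, and it does not depend on the initial state. The objective is to minimize $J$ over $\rho$-admissible protocols of order $n$.

The same quantity governs the noisy, delayed problem of [1], considered here with constant process-noise variances.

**Assumption 2.** The references are $r_i(k)=r_i^\circ(k)+\sum_{t<k}w_i(t)$. Here $r_i^\circ$ is deterministic and bounded, and the $w_i(t)$ are independent and centered, with variances $\nu_i>0$. Agent $i$ feeds (4) with a local estimate $\hat r_i(k)$ satisfying $\sup_k\mathbb E(\hat r_i(k)-r_i(k))^2<\infty$, such as a Kalman estimate. The references and estimates are jointly independent of the drops.

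For a delayed plant $s_i(k+1)=s_i(k)+u_i(k-\tau)$, the predictor input

$$
u_i(k)=y_i(k)-s_i(k)-\sum_{l=1}^{\tau}u_i(k-l) \tag{6}
$$

gives $s_i(k+\tau+1)=y_i(k)$. The local filter and predictor are not counted in the order $n$.

## IV. Algorithm Design

### A. A Cascade That Reads All Its Stages

Let $W_k=I-\epsilon L_k$. For $x\perp\mathbf 1$,

$$
\mathbb E\|QW_kx\|^2\le\|x\|^2-2\epsilon x^{\mathrm T}\bar Lx+\epsilon^2\mathbb E\|L_kx\|^2 .
$$

Hence there are $\epsilon_0,\gamma\in(0,1)$, depending only on the network, such that for $0<\epsilon\le\epsilon_0$ the matrix $W_k$ is row-stochastic and

$$
\|QW_kx\|_{\rm ms}\le(1-\gamma\epsilon)\|Qx\|. \tag{7}
$$

Consider the cascade

$$
x^j(k+1)=W_k\big(\rho x^j(k)+\alpha x^{j-1}(k)\big),\qquad x^0=r,\quad j=1,\dots,n. \tag{8}
$$

For constant $r$ and zero initial state, induction gives

$$
x^j(k)=\sum_{t=1}^kh_j(t)W_{k-1}\cdots W_{k-t}\,r,\qquad 
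\sum_th_j(t)\zeta^t=V(\zeta)^j,\quad V(\zeta)=\frac{\alpha\zeta}{1-\rho\zeta}. \tag{9}
$$

For $r=0$, the state $x^j(k)$ equals $W_{k-1}\cdots W_0$ applied to a combination of the initial states with coefficients $O(k^n\rho^k)$. Therefore every output $y=\sum_jc_jx^j$ with $\sum_jc_j=1$ is $\rho$-admissible.

**Algorithm 1** is (8) with $\epsilon=\epsilon_0T^{-1/4}$ and with the $c_j$ defined by the polynomial identity

$$
\sum_{j=1}^nc_jV^j=\frac Vn\sum_{l=0}^{n-1}\big((1+\rho)V-\rho\big)^l. \tag{10}
$$

### B. A Staggered Second-Order Cascade

The next two algorithms are for graphs in $\mathcal G_\lambda$, with independent reciprocal drops and success probability $q$. Put

$$
\beta=\frac{20}q,\qquad\omega=\frac{\sqrt\lambda}{\beta},\qquad\Lambda_k=\frac{L_k}{q\beta^2},\qquad\Lambda=\mathbb E\Lambda_k=\frac L{\beta^2}.
$$

The nonzero eigenvalues of $\Lambda$ lie in $[\omega^2,\beta^{-2}]$. Also let

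$$
Z(z)=\frac{(z-1)^2}{1+\beta(z-1)},\qquad m=\lfloor n/2\rfloor .
$$

**Algorithm 2** sets $\phi^0=r$ and, for $j=1,\dots,m$,

$$
\begin{aligned}
x^j(k+1)&=\rho\big(x^j(k)+v^j(k)\big),\\
v^j(k+1)&=\rho\big(v^j(k)-\kappa_j\Lambda_k\phi^j(k)+g\phi^{j-1}(k)\big),\\
\phi^j(k)&=x^j(k)+\beta v^j(k).
\end{aligned}\tag{11}
$$

Here $g=Z(1/\rho)\le(\alpha/\rho)^2$ and $\kappa_j=(1+\{j\sqrt2\})/2$, where braces denote the fractional part. For even $n$, the output is $\phi^m$. For odd $n$, it is produced by one more state:

$$
y(k+1)=\rho(I-L_k)y(k)+\alpha\phi^m(k). \tag{12}
$$

The stages of (11) are lightly damped. As in a stagger-tuned amplifier, the gains $\kappa_j$ separate their resonances. Drop noise enters at every stage, so the separation is needed in every block of consecutive stages. The irrational rotation provides it.

### C. A Cascade for Fast Forgetting

Put $u_0=\omega/2$, $\rho_0=1/(1+u_0)$ and $g_0=Z(1+u_0)\le\omega^2/4$. Define a linear map on pairs $(x,v)$ by

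$$
M_k(x,v)=\rho_0\big(x+v,\ v+(g_0I-\Lambda_k)(x+\beta v)\big).
$$

The output of a pair is $x+\beta v$.

**Algorithm 3** is

$$
X^j(k+1)=M_k\big(\rho X^j(k)+\alpha X^{j-1}(k)\big),\qquad X^0=\frac{(r,u_0r)}{1+\beta u_0},\quad j=1,\dots,m, \tag{13}
$$

with $y$ the output of $X^m$. For odd $n$, one state is unused. All three algorithms have the form (4).

## V. Convergence Analysis

### A. Sensitivity to Past Drops

Fix a $\rho$-admissible protocol and a constant $r$. Let $\mathcal S$ be the space of sequences $(cA^t\xi)_{t\ge0}$ with $\xi\in\mathbb R^n$. It is finite-dimensional and shift-invariant, and hence closed under pointwise limits.

Apply Definition 1 to the initial states $\mathbf 1\otimes\xi$. This shows that the observable eigenvalues of $(c,A)$ have modulus at most $\rho$. All sequences in $\mathcal S$ therefore satisfy the hypothesis of Lemma 1, with common numbers $z_1,\dots,z_n$, padded with zeros if necessary. The second part of Definition 1 gives

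$$
d+\sum_{t\ge0}cA^tb=1. \tag{14}
$$

Extend the drops to negative times, and write $\Phi_k=I\otimes A+L_k\otimes B$. Let $Y^{(k)}$ be the output at time $0$ when the state is zero at time $-k$. For the trajectory with $x(0)=0$, the output $y(k)$ has the same law as $Y^{(k)}$. For this trajectory put

$$
f(k)=(I\otimes B)\mathbb Ex(k)+r\otimes b'.
$$

**Lemma 2.** *Under Assumption 1, $Y^{(k)}$ converges in mean square to a limit $Y$, and the following hold.*

1. *The limits $g_t=\lim_kQ(I\otimes cA^t)f(k)$ exist. Their coordinate sequences lie in $\mathcal S$, and*

$$
\sum_{t\ge0}g_t=\bar L^\dagger(\mathbb EY-r). \tag{15}
$$

2. *The coordinate sequences of $\eta_t=\mathbb E[Y\mid L_{-1}=\dots=L_{-t}=0]-r$ lie in $\mathcal S$.*

3. *One has $J(r)=\|\mathbb EY-\bar r\mathbf 1\|^2+\sum_{t\ge0}\mathbb E\|D_t\|^2$, where, for each drop pattern of positive probability,*

$$
D_t=\lim_k(I\otimes c)\Phi_{-1}\cdots\Phi_{-t}\big((L_{-t-1}-\bar L)\otimes I\big)f(k). \tag{16}
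$$

*Proof.* The increments satisfy

$$
Y^{(k+1)}-Y^{(k)}=(I\otimes c)\Phi_{-1}\cdots\Phi_{-k}(r\otimes b+L_{-k-1}r\otimes b').
$$

Their mean-square norms decay geometrically by Definition 1. Thus $Y$ exists, and $J(r)=\mathbb E\|Y-\bar r\mathbf 1\|^2$.

Let $\mu_t(k)=(I\otimes cA^t)\mathbb Ex(k)$. Then

$$
\mathbb E[Y^{(k+t)}\mid L_{-1}=\dots=L_{-t}=0]=\mu_t(k)+\Big(d+\sum_{l<t}cA^lb\Big)r .
$$

The conditioning event has probability $p_0^t>0$. Hence $\mu_t(k)$ has a limit $\mu_t$, whose coordinate sequences lie in $\mathcal S$. By (14), $\eta_t=\mu_t-(\sum_{l\ge t}cA^lb)r$, which proves part 2.

Taking expectations in (4) gives

$$
\mu_t(k+1)=\mu_{t+1}(k)+(cA^tb)r+\bar L(I\otimes cA^t)f(k).
$$

Since $\bar L^\dagger\bar L=Q$, the limits $g_t$ exist, and $\mu_t-\mu_{t+1}=(cA^tb)r+\bar Lg_t$. Sum over $t$, using $\mu_t\to0$, the identity $\mathbb EY=\mu_0+dr$, and (14). This gives $\mathbb EY=r+\bar L\sum_tg_t$ and proves part 1.

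Finally, let $\mathcal F_t$ be generated by the drops at times $-1,\dots,-t$. Put $D_t=\mathbb E[Y\mid\mathcal F_{t+1}]-\mathbb E[Y\mid\mathcal F_t]$. These differences are orthogonal and sum to $Y-\mathbb EY$. The expression under the limit in (16) is the corresponding difference for $Y^{(k+t+1)}$. Since $\mathcal F_{t+1}$ is finite, it converges for each pattern of positive probability. ∎

By (15), an accurate protocol has $\sum_tg_t\approx-\bar L^\dagger r$. The designer can spread this sensitivity over time but cannot remove it, and Lemma 1 limits the spreading.

### B. The Optimal Error on a Fixed Network

Define two seminorms and a constant by

$$
S(x)^2=\frac1N\mathbb E(\mathbf 1^{\mathrm T}L_0x)^2,\qquad\sigma(r)=S(\bar L^\dagger r),\qquad\sigma_*=\max_{\|r\|=1}\sigma(r).
$$

Since $L_0\mathbf 1=0$, one has $\sigma_*=0$ exactly when the drops are balanced.

**Theorem 1.** *Under Assumption 1, every $\rho$-admissible protocol (4) of order $n$ satisfies, for all $r$,*

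$$
J(r)\ge\frac{\sigma(r)^2}{T+\sigma_*^2}. \tag{17}
$$

*Algorithm 1 is $\rho$-admissible, has order $n$, and satisfies, for all $r$,*

$$
J(r)\le\frac{\sigma(r)^2}T+\frac{C\|Qr\|^2}{T^{5/4}}, \tag{18}
$$

*where $C$ depends only on the network, and not on $n$ or $\alpha$.*

*Proof.* **Lower bound.** Since $\mathbf 1^{\mathrm T}\bar L=0$, one has $(\mathbf 1^{\mathrm T}\otimes c)(\mathbb E\Phi_0)^t=\mathbf 1^{\mathrm T}\otimes cA^t$. Thus (16) gives

$$
\mathbb E[\mathbf 1^{\mathrm T}D_t\mid L_{-t-1}]=\mathbf 1^{\mathrm T}L_{-t-1}g_t .
$$

Write $\delta=\mathbb EY-\bar r\mathbf 1$. Jensen's inequality and Lemma 2 yield

$$
J(r)\ge\|\delta\|^2+\sum_tS(g_t)^2. \tag{19}
$$

For each value of $L_0$, the sequence $(\mathbf 1^{\mathrm T}L_0g_t)_t$ lies in $\mathcal S$. Apply (2), take expectations and use (15). This gives $J(r)\ge\|\delta\|^2+\sigma(r-\delta)^2/T$. By Cauchy–Schwarz,

$$
\sigma(r)\le\sigma_*\|\delta\|+\sigma(r-\delta)\le(\sigma_*^2+T)^{1/2}J(r)^{1/2},
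$$

which is (17).

**Upper bound.** By linearity and exactness on $\mathbf 1$, assume $r\perp\mathbf 1$ and $\|r\|=1$. Below, $C$ may change from line to line. Put $\Pi_t=W_{-1}\cdots W_{-t}$, with $\Pi_0=I$. By (9) and (10), $Y=\sum_{t\ge1}h(t)\Pi_tr$, where

$$
\sum_th(t)\zeta^t=\frac Vn\sum_{l=0}^{n-1}U^l=\frac{\zeta(1-U^n)}{T(1-\zeta)},\qquad U=\frac{\zeta-\rho}{1-\rho\zeta}.
$$

The Laguerre functions $VU^l$ are orthogonal on the unit circle, each with squared norm $\alpha/(1+\rho)$. Also $|U|=1$ there. With $h(t)=0$ for $t\le0$, it follows that

$$
\|h\|_2^2=\frac1T,\qquad\|h(\cdot+1)-h\|_2\le\frac2T,\qquad|h(t)|\le\frac{2\sqrt t}T. \tag{20}
$$

By (7), $\|Q\Pi_tr\|_{\rm ms}\le(1-\gamma\epsilon)^t$. Consequently,

$$
\|QY\|_{\rm ms}\le\frac2T\sum_t\sqrt t\,(1-\gamma\epsilon)^t\le\frac C{\epsilon^{3/2}T}. \tag{21}
$$

For the component along $\mathbf 1$, telescoping gives

$$
\mathbf 1^{\mathrm T}Y=-\epsilon\sum_{t\ge1}\mathbf 1^{\mathrm T}L_{-t}\sum_{l\ge0}h(t+l)W_{-t-1}\cdots W_{-t-l}\,r .
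$$

The terms indexed by $t$ are orthogonal, because $\mathbf 1^{\mathrm T}L_{-t}$ is centered and independent of earlier drops. Put $\chi_l=\epsilon N^{-1/2}\mathbf 1^{\mathrm T}L_0\Pi_lr$. Since $L_0=L_0Q$, one has $\|\chi_l\|_{\rm ms}\le C\epsilon(1-\gamma\epsilon)^l$. Stationarity, Minkowski's inequality and (20) give

$$
\begin{aligned}
\frac{\|\mathbf 1^{\mathrm T}Y\|_{\rm ms}}{\sqrt N}
&=\Big(\sum_{t\ge1}\mathbb E\Big(\sum_lh(t+l)\chi_l\Big)^2\Big)^{1/2}\\
&\le\frac{\|\sum_l\chi_l\|_{\rm ms}}{\sqrt T}+\sum_l\frac{2l}T\|\chi_l\|_{\rm ms}
\le\frac{\|\sum_l\chi_l\|_{\rm ms}}{\sqrt T}+\frac C{\epsilon T}.
\end{aligned}\tag{22}
$$

Let $X=\epsilon\sum_{l\ge0}Q\Pi_lr$ and $\psi=\mathbb EX=\bar L^\dagger r$. Then $X=\epsilon r+QW_{-1}X'$, where $X'$ has the law of $X$ and is independent of $W_{-1}$. Hence

$$
X-\psi=QW_{-1}(X'-\psi)-\epsilon Q(L_{-1}-\bar L)\psi .
$$

The two terms are orthogonal, since $X'-\psi$ is centered and independent of $L_{-1}$. By (7),

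$$
\|X-\psi\|_{\rm ms}^2\le(1-\gamma\epsilon)^2\|X-\psi\|_{\rm ms}^2+C\epsilon^2,
$$

so $\|X-\psi\|_{\rm ms}^2\le C\epsilon$. Therefore

$$
\Big\|\sum_l\chi_l\Big\|_{\rm ms}^2=\mathbb ES(X)^2=\sigma(r)^2+\mathbb ES(X-\psi)^2\le\sigma(r)^2+C\epsilon .
$$

Adding the squares of (21) and (22) gives

$$
J(r)\le\frac{\sigma(r)^2}T+C\Big(\frac\epsilon T+\frac1{\epsilon T^{3/2}}+\frac1{\epsilon^3T^2}\Big).
$$

The choice $\epsilon=\epsilon_0T^{-1/4}$ proves (18). ∎

The constant is easy to evaluate. Suppose that the edges have unit weights and are mutually independent. Let each direction succeed with probability $q$, and let $\pi=\mathbb P(\theta_{ij}\ne\theta_{ji})$. Since $\mathbf 1^{\mathrm T}L_0x=\sum_{\{i,j\}}(\theta_{ij}-\theta_{ji})(x_i-x_j)$,

$$
\sigma(r)^2=\frac{\pi}{Nq^2}\,r^{\mathrm T}L^\dagger r. \tag{23}
$$

Any $\pi>0$, however small, forces the $1/T$ law.

**Remark 1.** The cascade (5) does not attain this law. Fix $\alpha$ and $\epsilon>0$ with $I-(\epsilon/\rho)L_k$ row-stochastic, so that (5) is $\rho$-admissible, and suppose $\sigma(r)>0$. For (5),

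$$
g_t=-\frac\epsilon\alpha\sum_{j=1}^n\mathbb P(\tau_{n-j+1}=t+1)\,\alpha^j(\alpha I+\epsilon\bar L)^{-j}Qr,
$$

where $\tau_l$ is a sum of $l$ independent geometric variables of mean $1/\alpha$. The vector factor decays geometrically in $j$. By Chebyshev's inequality, the times with $|t-n/\alpha|>M\sqrt n$ contribute at most $C/M^2$ to $\sum_t\|g_t\|$, uniformly in $n$. Also $\sum_tg_t\to-\bar L^\dagger r$ as $n\to\infty$. Fix $M$ large and apply Cauchy–Schwarz to the remaining times in (19). This gives $\liminf_n\sqrt n\,J(r)>0$.

The next result shows that the optimal error is geometric in $n$ for balanced drops, and that it never vanishes.

**Theorem 2.** *Under Assumption 1, every $\rho$-admissible protocol (4) of order $n$ satisfies*

$$
J(r)\ge(\alpha\sqrt{p_0}/2)^{2n}\|Qr\|^2 .
$$

*If the drops are balanced, then (8) with $\epsilon=\epsilon_0$ and $y=x^n$ satisfies*

$$
J(r)\le(1+\gamma\epsilon_0/\alpha)^{-2n}\|Qr\|^2 .
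$$

*Proof.* Write $\prod_j(z-z_j)=\sum_{t=0}^n\pi_tz^t$. Then $|\sum_t\pi_t|\ge\alpha^n$ and $\sum_t|\pi_t|\le2^n$. Part 2 of Lemma 2 gives $\sum_t\pi_t\eta_t=0$. Conditional Jensen gives $\|Qr+\eta_t\|^2\le J(r)/p_0^t$. Hence

$$
\alpha^n\|Qr\|\le\Big\|\sum_t\pi_t(Qr+\eta_t)\Big\|\le2^np_0^{-n/2}J(r)^{1/2}.
$$

For balanced drops, $W_k$ preserves the average. Since $h_n\ge0$, (7) and (9) give

$$
J(r)^{1/2}\le V(1-\gamma\epsilon_0)^n\|Qr\|\le(1+\gamma\epsilon_0/\alpha)^{-n}\|Qr\|.\qquad∎
$$

### C. The Optimal Gain per State under Reciprocal Drops

In this subsection the drops are independent reciprocal, with success probability $q\in(0,1)$ on every edge. Put $p=1-q$, and let $0<\lambda\le1/4$. Define

$$
\mathcal E=\inf\ \sup_{G\in\mathcal G_\lambda}\ \sup_{Qr\ne0}\frac{J(r)^{1/2}}{\|Qr\|}.
$$

The infimum is over protocols (4) of order $n$ that are $\rho$-admissible on every graph in $\mathcal G_\lambda$.

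**Lemma 3.** *For $0<\ell\le\beta^{-2}$, the filter $H_\ell=\ell/(Z+\ell)$ is stable, and $\|H_\ell\|_2\le\sqrt q/4$.*

*Further, let $\phi(k)$ be determined by the drops before time $k$, and put $\xi(k)=(\Lambda-\Lambda_k)\phi(k)$. Suppose that $F(\cdot,\ell)$ is stable and causal, with $\|\ell F(\cdot,\ell)\|_2\le\eta\sqrt q$, at every nonzero eigenvalue $\ell$ of $\Lambda$. Then $o=F(z,\Lambda)\xi$ satisfies*

$$
\sum_{k\le K}\mathbb E\|o(k)\|_\Lambda^2\le\eta^2\sum_{k\le K}\mathbb E\|\phi(k)\|_\Lambda^2 \tag{24}
$$

*for all $K$. If the second moments of $\phi(k)$ converge, the limits of the summands satisfy the same inequality.*

*Proof.* The denominator of $H_\ell$ is $P_\ell(z)=z^2+(\ell\beta-2)z+1-\ell(\beta-1)$. It satisfies

$$
P_\ell(1)=\ell>0,\qquad P_\ell(-1)=4-\ell(2\beta-1)\ge3.9,\qquad0<P_\ell(0)<1,
$$

so its roots lie inside the unit circle. The standard variance formula for a stable second-order filter [20] reads

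$$
\Big\|\frac{b_1z+b_2}{P_\ell}\Big\|_2^2=\frac1{2(1-P_\ell(0))}\Big[\frac{(b_1+b_2)^2}{P_\ell(1)}+\frac{(b_1-b_2)^2}{P_\ell(-1)}\Big]. \tag{25}
$$

Taking $b_1=\ell\beta$ and $b_2=-\ell(\beta-1)$ gives

$$
\|H_\ell\|_2^2\le\frac{1+4/3.9}{2(\beta-1)}\le\frac q{16}.
$$

The vectors $\xi(k)$ are martingale differences orthogonal to $\mathbf 1$. Independence of the edges and (1) give

$$
\mathbb E\|\xi(k)\|_{\Lambda^\dagger}^2=\frac pq\sum_e\frac{a_e^2}{\beta^2}\,d_e^{\mathrm T}L^\dagger d_e\ \mathbb E(d_e^{\mathrm T}\phi(k))^2\le\frac1q\mathbb E\|\phi(k)\|_\Lambda^2 .
$$

In an eigendirection of $\Lambda$, the variance of $o$ is the convolution of the variance of $\xi$ with the squared impulse response. Multiply by $\ell$ and sum over the directions. Summing over time, or passing to the limit, proves the two claims. ∎

**Lemma 4.** *If $\alpha\le\omega/20$, then on every graph in $\mathcal G_\lambda$, Algorithm 2 is $\rho$-admissible and*

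$$
J(r)^{1/2}\le\lambda^{-1/2}(10\alpha/\omega)^n\|Qr\|.
$$

*Proof.* Set $r=0$ and multiply the states by $\rho^{-k}$. This gives (11) with the leading factors $\rho$ removed. The averages then follow a deterministic system with all eigenvalues equal to one, and grow at most polynomially.

In the disagreement directions, stage $j$ is a stable deterministic filter driven by the preceding stage and by $\xi^j=(\Lambda-\Lambda_k)\phi^j$. The filter from $\xi^j$ to $\phi^j$ is $H_{\kappa_j\ell}/\ell$, so (24) holds with $\eta=1/4$. Absorbing this term and using induction on $j$ shows that each rescaled $Q\phi^j$ is square summable in mean square.

Thus every $\phi^j$ forgets at rate $\rho$. So does (12), because $0\preceq L_k\preceq I$. The choice $g=Z(1/\rho)$ gives each stage unit static gain on $\mathbf 1$. This proves admissibility, and shows that the average of the output tends to $\bar r$.

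Now take constant $r$ and zero initial state. By Lemma 2, applied to the first $j$ stages, the second moments of $\phi^j$ converge. Put

$$
A_j=\lim_k(\mathbb E\|\phi^j(k)\|_\Lambda^2)^{1/2},\qquad a=44g/\omega^2 .
$$

The limiting mean of $\phi^j$ is $\prod_{l\le j}g(gI+\kappa_l\Lambda)^{-1}r$. For $j\ge1$, its $\Lambda$-seminorm is at most $\omega a^j\|Qr\|$. The fluctuation of $\phi^j$ is $\sum_{i\le j}F_{ij}(z,\Lambda)\xi^i$, where

$$
F_{ij}(z,\ell)=\kappa_ig^{j-i}\prod_{l=i}^j\big(Z(z/\rho)+\kappa_l\ell\big)^{-1}.
$$

For $s=j-i\ge1$, partial fractions give

$$
\ell F_{ij}=\Big(\frac g\ell\Big)^s\sum_{l=i}^j\frac{\kappa_i}{\kappa_l}\,\frac{H_{\kappa_l\ell}(z/\rho)}{\prod_{i\le l'\le j,\ l'\ne l}(\kappa_{l'}-\kappa_l)}. \tag{26}
$$

If $t\ge1$ is an integer and $t'$ is the integer nearest to $t\sqrt2$, then

$$
|t\sqrt2-t'|=\frac{|2t^2-t'^2|}{t\sqrt2+t'}\ge\frac1{4t}.
$$

Hence $\kappa_i,\dots,\kappa_j$ are at least $1/(8s)$ apart. Arranging them in increasing order gives

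$$
\sum_l\prod_{l'\ne l}|\kappa_{l'}-\kappa_l|^{-1}\le\sum_{t=0}^s\frac{(8s)^s}{t!\,(s-t)!}=\frac{(16s)^s}{s!}\le44^s .
$$

Replacing $z$ by $z/\rho$ does not increase $\|\cdot\|_2$. Thus (26) gives $\|\ell F_{ij}\|_2\le a^{j-i}\sqrt q/2$ for $i<j$, while $\|\ell F_{jj}\|_2\le\sqrt q/4$. By Lemma 3,

$$
A_j\le\omega a^j\|Qr\|+\frac14A_j+\frac12\sum_{1\le i<j}a^{j-i}A_i .
$$

Induction yields $A_j\le\omega(2a)^j\|Qr\|$. Since $\alpha\le1/800$, one has $2a\le88\alpha^2/(\rho\omega)^2\le(10\alpha/\omega)^2$. Since also $\|Qx\|\le\|x\|_\Lambda/\omega$,

$$
\lim_k\|Q\phi^m(k)\|_{\rm ms}\le(10\alpha/\omega)^{2m}\|Qr\|.
$$

This settles even $n$. For odd $n$, the inequality $L_k^2\preceq L_k$ gives $\mathbb E\|(I-L_k)x\|^2\le(1-q\lambda)\|x\|^2$ for $x\perp\mathbf 1$. Stage (12) therefore multiplies the bound by at most

$$
\frac\alpha{1-\rho\sqrt{1-q\lambda}}\le\frac{2\alpha}{q\lambda}\le\lambda^{-1/2}\,\frac{10\alpha}\omega.\qquad∎
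$$

**Lemma 5.** *For every $\alpha$ and every graph in $\mathcal G_\lambda$, Algorithm 3 is $\rho$-admissible and*

$$
J(r)^{1/2}\le7(q\lambda)^{-1/2}\Big(1+\frac\omega{2\alpha}\Big)^{-m}\|Qr\|.
$$

*Proof.* First consider the iteration $X(k+1)=M_kX(k)$, with output $\phi(k)$. Its average follows a deterministic system with eigenvalues $1$ and $\rho_0(1-g_0/u_0)\in(0,1)$. The vector $(1,u_0)$ is fixed by that system. In particular, the initial state $X^0$ of (13) gives an output with constant average $\bar r$.

Let $\hat\phi(k)=\rho_0^{-k}Q\phi(k)$. In the eigendirection $\ell$, its noise-free dynamics have characteristic polynomial $P_{\ell'}$, where $\ell'=\ell-g_0\ge3\ell/4$. The noise filter is $H_{\ell'}/\ell'$, so (24) holds with $\eta=1/3$. Absorbing the noise term gives, for every initial state,

$$
\sum_k\mathbb E\|\hat\phi(k)\|_\Lambda^2\le\frac94\sum_k\|\mathbb E\hat\phi(k)\|_\Lambda^2<\infty. \tag{27}
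$$

For the initial state $X^0$, the mean response to a unit component of $r$ has transform $z(z-1+v_0)/P_{\ell'}(z)$, where $v_0=u_0/(1+\beta u_0)\le\omega/2$. By (25), its squared norm multiplied by $\ell$ is at most

$$
\frac43\cdot\frac{1/3+4/3.9}{2(\beta-1)}\le\frac1\beta .
$$

Since $9/(4\beta\omega^2)=45/(q\lambda)$, inequality (27) yields

$$
\|\phi(k)-\bar r\mathbf 1\|_{\rm ms}\le7(q\lambda)^{-1/2}\rho_0^k\|Qr\|. \tag{28}
$$

The representation (9) and the zero-input formula following it hold for (13), with $M_k$ in place of $W_k$. The output of the $M_k$ iteration is bounded in mean square from every initial state, so (13) is $\rho$-admissible. Average (28) with the nonnegative weights $h_m(k)$, and use $V(\rho_0)=\alpha/(\alpha+u_0)$. This proves the bound. ∎

**Theorem 3.** *For independent reciprocal drops with $0<q<1$, and for all $0<\lambda\le1/4$, $0<\alpha<1$ and $n\ge1$,*

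$$
\frac{\sqrt p\,\lambda^{3/2}}4\Big(1+\frac{36\,q\sqrt\lambda}\alpha\Big)^{-n}\le\mathcal E\le\frac{14}{\sqrt{q\lambda}}\Big(1+\frac{q\sqrt\lambda}{400\,\alpha}\Big)^{-n}. \tag{29}
$$

*Proof.* **Upper bound.** Put $s=\omega/\alpha$, so that $s/20=q\sqrt\lambda/(400\alpha)$. If $s\ge20$, use Lemma 4 and $s/10\ge1+s/20$. If $s<20$, use Lemma 5 and

$$
(1+s/2)^{-m}\le(1+s/20)^{-2m}\le2(1+s/20)^{-n}.
$$

**Lower bound.** For $\ell\in[\lambda,1]$, consider the triangle with weights

$$
a_{12}=a_{13}=\ell/3,\qquad a_{23}=1/2-\ell/6 .
$$

Its Laplacian eigenvalues are $0,\ell,1$. The vector $r=(0,1,-1)^{\mathrm T}$ is an eigenvector with eigenvalue $1$ for every $\ell$. Fix a protocol that is $\rho$-admissible on all these graphs, and suppose that $J(r)\le\varepsilon^2\|r\|^2=2\varepsilon^2$ on each of them. One may assume $\varepsilon<1$.

Since $\bar Lr=qr$, the mean trajectory does not depend on $\ell$. In Lemma 2 one can therefore write

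$$
f(k)=r\otimes f_0(k),\qquad g_t=\gamma_tr,\qquad\mathbb EY=y_0r,
$$

with $f_0(k)$, $\gamma_t$ and $y_0$ independent of $\ell$. The bound on $J$ gives $|y_0|\le\varepsilon$. By (15),

$$
\Big|\sum_t\gamma_t\Big|\ge\frac{1-\varepsilon}q. \tag{30}
$$

Fix the drops at times $-1,\dots,-t$, and define

$$
F_t(\ell)=\lim_k(e_1^{\mathrm T}\otimes c)\Phi_{-1}\cdots\Phi_{-t}\big((e_1-e_2)\otimes f_0(k)\big).
$$

The limit exists for $\ell\in[\lambda,1]$. Indeed, by (16), switching on edge $\{1,2\}$ at time $-t-1$ changes the first coordinate of $D_t$ by $-(\ell/3)F_t(\ell)$. Moreover, $D_t$ is linear in the three independent centered edge indicators at that time. Hence

$$
2\varepsilon^2\ge\frac{pq\lambda^2}9\sum_t\mathbb EF_t(\ell)^2. \tag{31}
$$

Let $K_t$ count the times among $-1,\dots,-t$ at which at least one edge works. Before the limit is taken, $F_t$ is a polynomial in $\ell$ of degree at most $K_t$. At $\ell=0$ node 1 is isolated, so this polynomial takes the value $cA^tf_0(k)$. Polynomials of bounded degree that converge on an interval converge coefficientwise. Thus $F_t$ is a polynomial of degree at most $K_t$, and

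$$
F_t(0)=\gamma_t\quad\text{for every drop pattern.}
$$

Let $\mu$ be the arcsine probability measure on $[\lambda,1]$. Its orthonormal polynomials are rescaled Chebyshev polynomials. At zero, the one of degree $j$ has square at most $2(1-\eta)^{-j}$, where

$$
\eta=1-\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^2,\qquad\frac{16}9\sqrt\lambda\le\eta\le\min\Big\{4\sqrt\lambda,\frac89\Big\}.
$$

Expanding $F_t$ in this basis and applying Cauchy–Schwarz gives

$$
\int F_t^2\,d\mu\ge\frac\eta2(1-\eta)^{K_t}\gamma_t^2 .
$$

The variable $K_t$ is binomial with parameters $t$ and $1-p^3$. Hence $\mathbb E(1-\eta)^{K_t}=R^{2t}$, where $R^2=1-(1-p^3)\eta$. This number satisfies

$$
R\ge\frac13,\qquad q\eta\le1-R^2\le12q\sqrt\lambda .
$$

Integrate (31) against $\mu$, and apply (3) and (30):

$$
2\varepsilon^2\ge\frac{pq\lambda^2\eta}{18}\sum_tR^{2t}\gamma_t^2\ge\frac{p\lambda^2\eta^2}{18}(1-\varepsilon)^2\Big(1+\frac{36q\sqrt\lambda}\alpha\Big)^{-2n}.
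$$

Thus $\varepsilon\ge\delta(1-\varepsilon)$, where $\delta=\frac16\sqrt p\,\lambda\eta\,(1+36q\sqrt\lambda/\alpha)^{-n}\le\frac16$. It follows that $\varepsilon\ge6\delta/7$. Since $\eta\ge16\sqrt\lambda/9$ and $16/63>1/4$, the lower bound follows. ∎

For comparison, consider (5) on the two-node graph with eigenvalue $1$. Admissibility requires $\mathbb E(\rho-\epsilon\theta_{12})^2\le\rho^2$, and hence $\epsilon\le2$. On a graph with eigenvalue $\lambda$, the mean error of (5) alone is then at least $(1+2q\lambda/\alpha)^{-n}$. Theorem 3 replaces $\lambda$ by $\sqrt\lambda$ in the gain per state. It also shows that the factor $q$ cannot be removed by raising the gains.

### D. Noisy References and Input Delay

**Theorem 4.** *Under Assumptions 1 and 2, every $\rho$-admissible protocol (4), used with (6) and any delay $\tau$, satisfies*

$$
\lim_{k\to\infty}\frac1k\,\mathbb E\|s(k)-\bar r(k)\mathbf 1\|^2=\Gamma:=\sum_{j=1}^N\nu_jJ(e_j)>0 .
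$$

*On a fixed network, the infimum over such protocols of order $n$ is*

$$
\inf\Gamma=\frac1T\sum_j\nu_j\sigma(e_j)^2+O(T^{-5/4}).
$$

*In the setting of Theorem 3 with all $\nu_j=\nu$, the optimal worst-case value of $\Gamma/(N\nu)$ lies between one third of the square of the left side of (29) and the square of its right side.*

*Proof.* Write $\hat r(k)=\sum_{t<k}w(t)+\delta(k)$. The process $\delta$ is bounded in mean square and independent of the drops. Since the impulse response decays geometrically in mean square, the output due to $\delta$ and the initial state is bounded in mean square.

Each $w_j(t)$ acts as a step in reference $j$ at time $t+1$. The errors caused by different steps are orthogonal, because the $w_j(t)$ are centered and independent of one another and of the drops. Let $J_l(e_j)$ be the mean-square error $l$ steps after a unit step. Then

$$
\|y(k)-\bar r(k)\mathbf 1\|_{\rm ms}=\Big(\sum_j\nu_j\sum_{l<k}J_l(e_j)\Big)^{1/2}+O(1).
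$$

The delay adds another $O(1)$, since $s(k+\tau+1)=y(k)$. The limit formula now follows from $J_l(e_j)\to J(e_j)$.

Theorem 2 gives $\Gamma>0$, and Theorem 1 gives the infimum on a fixed network. Finally, $\sum_jJ(e_j)$ is the trace of the quadratic form $J$. It lies between the largest eigenvalue of $J$ and $N$ times that eigenvalue. The lower bound in (29) was proved using only graphs with $N=3$, which gives the last claim. ∎

## VI. Example

The bounds can be evaluated on the example of [1]: a four-node path with unit weights, $q=\alpha=1/2$ and $\nu_j=0.01$. Here $T=3n$, $\operatorname{tr}L^\dagger=5/2$, and the nonzero eigenvalues of $L$ are $2-\sqrt2$, $2$ and $2+\sqrt2$. The figures below come from the formulas, not from simulation.

For independent reciprocal drops, use (8) with $\epsilon=1/4$ and $y=x^n$. Since $\mathbb EL_k^2=q^2L^2+2pqL$, the contraction factor in (7) is below $0.9367$. The argument of Theorem 2 gives

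$$
\Gamma\le0.03\cdot(0.777)^n .
$$

For independent one-way drops, (23) holds with $\pi=1/2$. It gives $\sum_j\sigma(e_j)^2=5/4$ and $\sigma_*^2<0.86$. Every $\frac12$-admissible protocol (4) of order $n$ then has

$$
\Gamma\ge\frac{0.0125}{3n+0.86},
$$

and Algorithm 1 attains this bound asymptotically.

At $n=100$, the first bound is below $4\times10^{-13}$ and the second exceeds $4\times10^{-5}$. The two drop models have the same expected network, so every protocol (4) has the same mean trajectory under both.

## VII. Conclusion

This paper has determined the trade-off among memory, forgetting rate and mean-square accuracy for linear time-invariant DAT protocols with identical, diffusively coupled agents, under Assumption 1. The findings are as follows.

- If the drops can unbalance the network, the optimal error is $\sigma(r)^2/T+O(T^{-5/4})$, with $T=n(2-\alpha)/\alpha$. A first-order cascade with a Laguerre output attains it.
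- For independent reciprocal drops, the optimal worst-case gain per state over $\mathcal G_\lambda$ is $1+\Theta(q\sqrt\lambda/\alpha)$. The numerical constants and prefactors in (29) are not claimed to be sharp.
- With random-walk references, no protocol in the class keeps the mean-square error bounded. Additional stages only lower its linear growth rate, which does not depend on the input delay.

## References

[1] F. Chen, C. Chen, G. Guo, C. Hua, and G. Chen, "Delay and packet-drop tolerant multi-stage distributed average tracking in mean square," arXiv:2001.07863, 2020.

[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Syst. Mag.*, vol. 39, 2019.

[3] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE CDC*, 2006.

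[4] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "Design of robust dynamic average consensus estimators," in *Proc. IEEE CDC*, 2015.

[5] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "Asymptotic mean ergodicity of average consensus estimators," in *Proc. ACC*, 2014.

[6] M. Franceschelli and A. Gasparri, "Multi-stage discrete time and randomized dynamic average consensus," *Automatica*, vol. 99, 2019.

[7] E. Sebastián, E. Montijano, C. Sagüés, M. Franceschelli, and A. Gasparri, "Accelerated multi-stage discrete time dynamic average consensus," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[8] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, 2009.

[9] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[10] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193.

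[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[12] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533.

[13] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[14] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization with packet loss," arXiv:2308.07246.

[15] M. Even *et al.*, "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," arXiv:2106.07644.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

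[17] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[18] B. Ninness and F. Gustafsson, "A unifying construction of orthonormal bases for system identification," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, 2005.

[20] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.
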